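\documentclass[final,leqno]{siamltex}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\spt}{supp}
\newtheorem{remark}[theorem]{Remark}

\title{A sharp regularity threshold for the motion in parabolic control problems on evolving surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how diffusion on a closed evolving hypersurface, and a linear-quadratic control problem for it with the state constraint $y\ge0$, depend on the motion of the surface. Smooth motions are compared in the $C^{1,\gamma}$ norm in space and time, and the critical exponent is $\gamma=1/8$. For $\gamma>1/8$ the state is a locally Lipschitz function of the motion with respect to the maximum norm, and the optimal control is H\"older continuous. For $\gamma\le1/8$, smooth data and a positive initial value, every nonnegative continuous function with the correct initial value and the correct positive total mass is a uniform limit of states whose motions converge to the given one. In the control problem the state equation then relaxes to the balance of total mass.
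\end{abstract}

\section{Introduction}
A surfactant on a fluid interface, or a protein in a cell membrane, diffuses along a surface which is itself in motion. The standard model for its density $y$ is
\begin{equation}\label{eq:model}
\dot y+y\,\nabla_\Gamma\cdot v-\Delta_\Gamma y=f\quad\text{on }\Gamma(t)=\Psi(\Gamma_0,t),
\end{equation}
see \cite{DE}. Hinze and Kr\"oner \cite{HK}, following the Euclidean analysis in \cite{DH}, control this equation by finitely many sources under the constraint $y\ge0$. They pull the problem back to $\Gamma_0$ and prove error bounds for a discretization. The motion $\Psi$ is assumed to be smooth and exactly known.

In applications the motion is measured or computed, or it is the quantity one can influence. So one wants to know how accurately $\Psi$ has to be known before the state, the constraint and the optimal control are determined, and what can be achieved by changing $\Psi$ very little. After the pull-back the coefficients depend only on the spatial gradient of $\Psi$, which suggests that closeness in $C^1$ is enough. We show that it is not, and we find the exact threshold in the H\"older scale. The results hold for closed connected hypersurfaces of any dimension, smooth motions and a smooth positive initial value.

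If $\gamma>1/8$, the state depends Lipschitz continuously on $\Psi\in C^{1,\gamma}(\Gamma_0\times[0,T])$ with respect to the maximum norm, uniformly on bounded sets of nondegenerate motions (Theorem \ref{thm:stable}). This also defines a solution of (\ref{eq:model}) for motions which are merely of class $C^{1,\gamma}$.

If $\gamma\le1/8$, continuity fails at every motion. Let the source be smooth and such that the total mass stays positive. Then any continuous $z\ge0$ with the correct initial value and total mass can be tracked, to any accuracy in the maximum norm, by a perturbation of $\Psi$ which is arbitrarily small in $C^{1,1/8}$ (Theorem \ref{thm:flex}). In particular the changes in position, slope and velocity are arbitrarily small. The curvature of the perturbed surfaces does not remain bounded.

For the problem of \cite{HK} with smooth actuators we obtain the same alternative (Theorem \ref{thm:ocp}). Above the threshold the optimal value and the optimal control are stable. At and below it the lower semicontinuous envelope of the optimal value is given by a problem in which only the mass balance is left of (\ref{eq:model}).

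The exponent can be read off from the construction. A wrinkle of height $\eps^9$ and wavelength $\eps^8$ raises the area density by $\eps^2$. We modulate it by a travelling envelope of wavelength $\eps^4$, whose period $\eps^8$ is the diffusion time for this length. The density $y$ then oscillates with amplitude $\eps^2$, and there is a mean flux of size $\eps^2\cdot\eps^2/\eps^4=1$. The $C^{1,\gamma}$ norm of the wrinkle is of order $\eps^{1-8\gamma}$.

The existence theories for (\ref{eq:model}) in \cite{DE,Vierling,AES} use a bound for $\nabla_\Gamma\cdot v$, which is a mixed second derivative of $\Psi$. That a rough time dependent weight at the time derivative can destroy the usual estimates for parabolic equations was shown in \cite{CS}. Diffusion on rapidly varying surfaces is homogenized in \cite{DEPS}, and transport of diffusing particles by a travelling wave is known as stochastic Stokes drift \cite{JL}. We borrow the successive use of corrugations from Nash and Kuiper \cite{Nash,Kuiper}, and the relative entropy identity from \cite{MMP}. The alternative between flexibility and rigidity in $C^{1,\gamma}$ is familiar from isometric embeddings \cite{CDS}, where the doubled H\"older exponent of quadratic terms is also decisive. Our stability proof uses Bony's paraproducts \cite{Bony}. We know of no earlier result which identifies a critical regularity of the motion for (\ref{eq:model}).

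Sections \ref{sec:state} and \ref{sec:opt} introduce the state equation and the optimization problem. Section \ref{sec:spaces} provides the function spaces for the stability estimate, which is proved in Section \ref{sec:above}. The wrinkled motions are constructed in Section \ref{sec:at}, and Section \ref{sec:ocp} applies both results to the optimization problem.

\section{State equation}\label{sec:state}
Let $\Gamma_0\subset\R^{n+1}$, $n\ge1$, be a smooth, closed, connected, embedded hypersurface and let $\Omega_T=\Gamma_0\times(0,T)$. A \emph{motion} is a smooth map $\Psi:\overline{\Omega_T}\to\R^{n+1}$ such that every $\Psi(\cdot,t)$ is an embedding and $\Psi(\cdot,0)=\mathrm{id}$. Integrals, $\nabla$ and $\dv$ refer to $\Gamma_0$. We write $D\Phi=(\nabla\Phi,\partial_t\Phi)$ and, for $0<\gamma<1$,
\[
\|\Phi\|_{1,\gamma}=\|\Phi\|_\infty+\|D\Phi\|_\infty+[D\Phi]_\gamma ,
\]
where $[\cdot]_\gamma$ is the H\"older seminorm for the Euclidean distance on $\overline{\Omega_T}$.

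Let $g_{ij}=\partial_i\Psi\cdot\partial_j\Psi$ be the induced metric, $g^{ij}$ its inverse, and
\[
\rho=\Big(\frac{\det g_{ij}(\cdot,t)}{\det g_{ij}(\cdot,0)}\Big)^{1/2},\qquad a^{ij}=\rho g^{ij}.
\]
We fix a finite atlas in which $\det g_{ij}(\cdot,0)=1$. In its charts $\dv$ is the Euclidean divergence, and $\rho$, $a$ are smooth functions of the matrix $(\partial_i\Psi)$. We denote by $\cA(\gamma,K)$ the set of motions with $\|\Psi\|_{1,\gamma}\le K$ and $(g_{ij}(\cdot,t))\ge K^{-1}(g_{ij}(\cdot,0))$.

Throughout, $y_0\in C^\infty(\Gamma_0)$ is fixed and positive. The pull-back of (\ref{eq:model}), with $v=\partial_t\Psi$, is
\begin{equation}\label{eq:state}
L_\Psi y:=\partial_t(\rho y)-\dv(a\nabla y)=\rho f\quad\text{in }\Omega_T,\qquad y(\cdot,0)=y_0 .
\end{equation}
For $f\in L^2(0,T;L^\infty(\Gamma_0))$ it has a unique solution $y=G_\Psi(f)\in C^0(\overline{\Omega_T})$, which is smooth if $f$ is smooth. The maximum principle gives $G_\Psi(0)>0$, and integration gives the mass balance
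\begin{equation}\label{eq:mass}
\int_{\Gamma_0}(\rho y)(\cdot,t)=M_f(t):=\int_{\Gamma_0}y_0+\int_0^t\!\!\int_{\Gamma_0}\rho f .
\end{equation}
We also need an equation with drift. For a smooth time dependent tangential field $b$ on $\Gamma_0$ we set
\[
L^b_\Psi y=\partial_t(\rho y)-\dv\big(a(\nabla y+yb)\big),
\]
and $G^b_\Psi(f)$ is the solution of $L^b_\Psi y=\rho f$, $y(\cdot,0)=y_0$.

\section{Optimization problem}\label{sec:opt}
Let $f_1,\dots,f_m\in C^\infty(\Gamma_0)$, $y_g\in L^2(\Omega_T)$ and $\alpha>0$. We put $U=L^2(0,T;\R^m)$, $Bu=\sum_i u_i(t)f_i(x)$ and
\[
J_\Psi(y,u)=\frac12\int_{\Omega_T}\rho\,(y-y_g)^2+\frac\alpha2\|u\|_U^2 .
\]
The problem of \cite{HK} reads
\begin{equation}\label{eq:ocp}
\min_{u\in U}J_\Psi(y,u)\quad\text{s.t.}\quad y=G_\Psi(Bu)\ \text{ and }\ y\ge0 .
\end{equation}
It is uniformly convex and $u=0$ is strictly feasible. Hence it has a unique solution $(y_\Psi,u_\Psi)$, and we denote the optimal value by $V(\Psi)$. We compare it with the relaxed problem
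\begin{equation}\label{eq:rel}
\begin{cases}
\min\ J_\Psi(z,u),\quad (z,u)\in L^2(\Omega_T)\times U,\\
\text{s.t. } z\ge0\ \text{ and }\ \int_{\Gamma_0}(\rho z)(\cdot,t)=M_{Bu}(t)\ \text{ for a.e. }t .
\end{cases}
\end{equation}
This problem also has a unique solution $(z_*,u_*)$. By (\ref{eq:mass}) its value satisfies $V_*(\Psi)\le V(\Psi)$.

\begin{remark}\label{rem:gap}
\rm The two values differ in general. If $y_g\ge0$ has mass $M_0(t)$ at every time and $y_g\ne G_\Psi(0)$, then $V_*(\Psi)=0<V(\Psi)$.
\end{remark}

\section{Function spaces}\label{sec:spaces}
In this section functions are defined on $\R^n\times\R$, and $\nabla$, $\dv$ act on $x\in\R^n$ only. We fix
\[
\tfrac18<\gamma<\tfrac14,\qquad p=20(n+1).
\]
Let $\Delta_j$, $j\ge0$, be the inhomogeneous Littlewood--Paley blocks in all $n+1$ variables. Thus time is scaled like space, and not parabolically. We abbreviate the Besov spaces by $\cB^s=B^s_{p,\infty}$ and $\cC^s=B^s_{\infty,\infty}$. For noninteger $s>0$ the space $\cC^s$ is the H\"older space, and $\cB^{1/4}\subset\cC^{1/5}$.

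We use Bony's decomposition $uv=u\prec v+u\circ v+v\prec u$, where $u\prec v$ collects the products of low frequencies of $u$ with high frequencies of $v$. Both $\prec$ and $\circ$ obey the Leibniz rule. For $1/r=1/r_1+1/r_2$ the maps
\begin{equation}\label{eq:para}
\begin{aligned}
\prec\;&:\ L^{r_1}\times B^s_{r_2,\infty}\to B^s_{r,\infty},\\
\prec\;&:\ B^{s'}_{r_1,\infty}\times B^s_{r_2,\infty}\to B^{s+s'}_{r,\infty}&&\text{if }s'<0,\\
\circ\;&:\ B^{s'}_{r_1,\infty}\times B^s_{r_2,\infty}\to B^{s+s'}_{r,\infty}&&\text{if }s+s'>0
\end{aligned}
\end{equation}
are bounded. If $F$ is smooth and $v$ ranges over a bounded subset of $(\cC^\gamma)^d$, then
\begin{equation}\label{eq:paralin}
F(v)-F'(v)\prec v\quad\text{is bounded in }\cC^{2\gamma}.
\end{equation}
For these facts see \cite{Bony} and \cite[Section 2.8]{BCD}.

The coefficients of (\ref{eq:state}) will be measured in a space $\cM$ and the fluxes in a space $\cQ$. Their norms, applied componentwise to vectors and matrices, are
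\begin{align*}
\|h\|_\cM&=\inf\{\|h_0\|_{\cC^{2\gamma}}+\|H\|_{\cC^{1+\gamma}}:\ h=h_0+\dv H\},\\
\|q\|_\cQ&=\|q\|_{\cB^{-1/4}}+\|\nabla q\|_{\cB^{-9/8}} .
\end{align*}
Note that $\cC^{2\gamma}\subset\cM\subset\cC^\gamma$ and $L^p\subset\cB^{-1/8}\subset\cQ\subset\cB^{-1/2}$.

\begin{lemma}\label{lem:prod}
{\rm(i)} $\|\nabla\phi\|_\cM\le c\|(\nabla\phi,\partial_t\phi)\|_{\cC^\gamma}$.

{\rm(ii)} For smooth $F:\R^d\to\R$ the map $v\mapsto F(v)$, $\cM^d\to\cM$, is bounded and Lipschitz continuous on bounded sets.

{\rm(iii)} $\|hq\|_\cQ\le c\|h\|_\cM\|q\|_\cQ$ for $h\in\cM$ and $q\in L^p$.

{\rm(iv)} For $h\in\cM$ and $v\in\cB^{1/4}$ one can write $hv=r+\dv R$ with
\[
\|r\|_{\cB^{1/4}}+\|R\|_{\cB^{1+\gamma}}\le c\|h\|_\cM\|v\|_{\cB^{1/4}} .
\]
\end{lemma}
\begin{proof}
Each inclusion below comes with the norm bound given by (\ref{eq:para}).

(i) Write $\partial_i\phi=\Delta_0\partial_i\phi+\partial_i(1-\Delta_0)\phi$. By Bernstein's inequality the norm of $(1-\Delta_0)\phi$ in $\cC^{1+\gamma}$ is at most $c\|(\nabla\phi,\partial_t\phi)\|_{\cC^\gamma}$.

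(ii) For $h=h_0+\dv H$ and $w\in\cC^\gamma$ we have
\[
w\prec h=w\prec h_0-\nabla w\prec H+\dv(w\prec H)\in\cC^{2\gamma}+\dv\cC^{1+\gamma}.
\]
Together with (\ref{eq:paralin}) this proves boundedness. The choice $F(v_1,v_2)=v_1v_2$ shows that multiplication is a bounded bilinear map on $\cM$. Lipschitz continuity follows from $F(v)-F(\tilde v)=F_1(v,\tilde v)\cdot(v-\tilde v)$ with a smooth $F_1$.

(iii) Let $h=h_0+\dv H$. First, $h\prec q\in\cB^{-1/4}$ and
\[
\nabla(h\prec q)=h\prec\nabla q+\nabla h\prec q\in\cB^{-9/8}+\cB^{\gamma-5/4}=\cB^{-9/8}.
\]
Next, $q\prec h\in\cB^{\gamma-1/4}\subset\cB^{-1/8}$. Finally,
\[
h\circ q=h_0\circ q-H\circ\nabla q+\dv(H\circ q)\in\cB^{2\gamma-1/4}+\cB^{\gamma-1/8}+\cB^{\gamma-1/4}\subset\cB^{-1/8}.
\]
The first two terms in the last line are the ones which need the strict inequality $\gamma>1/8$.

(iv) Take $R=v\prec H$ and $r=h\prec v+h\circ v+v\prec h_0-\nabla v\prec H$. The four terms of $r$ lie in $\cB^{1/4}$, $\cB^{1/4+\gamma}$, $\cB^{2\gamma}$ and $\cB^{1/4+\gamma}$.
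\end{proof}

For a parameter $\Lambda\ge1$ we consider the operator
\[
\mathcal P[\rho,a]v=(1+\partial_t)(\rho v)-\Lambda\dv(a\nabla v)
\]
and the norms
\begin{align*}
\|v\|_X&=\|v\|_{\cB^{1/4}}+\sqrt\Lambda\,\|\nabla v\|_\cQ,\\
\|\cF\|_Y&=\inf\big\{\|r\|_{\cB^{1/4}}+\|q\|_\cQ+\|f\|_{\cB^{-1/2}}:\ \cF=(1+\partial_t)r+\sqrt\Lambda\dv q+f\big\}.
\end{align*}

\begin{lemma}\label{lem:const}
Let $v$ be Lipschitz continuous with compact support. For $\rho,a\in\cM$,
\begin{equation}\label{eq:upper}
\|\mathcal P[\rho,a]v\|_Y\le c\|(\rho,a)\|_\cM\|v\|_X .
\end{equation}
If $\rho_0>0$ is constant and $a_0$ is a constant symmetric positive definite matrix, then
\begin{equation}\label{eq:lower}
\|v\|_X\le c\|\mathcal P[\rho_0,a_0]v\|_Y .
\end{equation}
The constants do not depend on $\Lambda$, and the second is locally uniform in $(\rho_0,a_0)$.
\end{lemma}
\begin{proof}
Write $\rho v=r+\dv R$ by Lemma \ref{lem:prod}(iv). Then $\mathcal P[\rho,a]v=(1+\partial_t)r+\sqrt\Lambda\dv q$ with $q=\Lambda^{-1/2}(1+\partial_t)R-\sqrt\Lambda\,a\nabla v$. Lemma \ref{lem:prod}(iii) gives (\ref{eq:upper}).

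Let $(k,\omega)$ be the Fourier variables and $\kappa=\sqrt\Lambda k$. The symbol of $\mathcal P[\rho_0,a_0]$ is $S=\rho_0(1+i\omega)+a_0\kappa\cdot\kappa$, and $|S|$ is comparable to $1+|\omega|+|\kappa|^2$. Put $\lambda=2^j$. On a slightly enlarged frequency support of $\Delta_j$ we have $|S|\ge\lambda/c$, and therefore
\[
\frac{1+|\omega|+|\kappa|^2}{|S|}\le c,\qquad \frac{|\kappa|}{|S|}\le c\lambda^{-1/2},\qquad \frac{|\kappa|(1+|\omega|)}{|S|}\le c\lambda^{1/2}.
\]
Consider a symbol which is the product of a smooth cutoff to this set, of $S^{-1}$, and of factors $1+i\omega$, $\kappa_l$, $k_l$. Applying the operators $k_l\partial_{k_l}$ and $\omega\partial_\omega$ changes the bound for its modulus only by a constant factor. By the Marcinkiewicz multiplier theorem \cite[Chapter IV, \S6]{Stein} the same bound holds for its norm on $L^p$.

Now let $\mathcal P[\rho_0,a_0]v=(1+\partial_t)r+\sqrt\Lambda\dv q+f$, where the three norms in the definition of $Y$ are at most one. Writing $v_j=\Delta_jv$, and so on, and using $|k|\le|\kappa|$, we obtain
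\begin{align*}
\|v_j\|_p&\le c\big(\|r_j\|_p+\lambda^{-1/2}\|q_j\|_p+\lambda^{-1}\|f_j\|_p\big)\le c\lambda^{-1/4},\\
\sqrt\Lambda\|\nabla v_j\|_p&\le c\big(\lambda^{1/2}\|r_j\|_p+\|q_j\|_p+\lambda^{-1/2}\|f_j\|_p\big)\le c\lambda^{1/4},\\
\sqrt\Lambda\|\nabla^2v_j\|_p&\le c\big(\lambda\|r_j\|_p+\|\nabla q_j\|_p+\|f_j\|_p\big)\le c\lambda^{9/8}.
\end{align*}
This is (\ref{eq:lower}).
\end{proof}

\section{Perturbation of the state equation above the threshold}\label{sec:above}

\begin{theorem}\label{thm:stable}
Let $1/8<\gamma<1$ and $K\ge1$. There is $c=c(\Gamma_0,T,\gamma,K)$ such that for all $\Psi,\tilde\Psi\in\cA(\gamma,K)$ and $f\in L^2(0,T;L^\infty(\Gamma_0))$
\begin{equation}\label{eq:stable}
\begin{aligned}
\|G_\Psi(f)\|_{C^{1/5}(\overline{\Omega_T})}&\le c\,d_f,\\
\|G_\Psi(f)-G_{\tilde\Psi}(f)\|_{C^{1/5}(\overline{\Omega_T})}&\le c\,d_f\,\|\Psi-\tilde\Psi\|_{1,\gamma},
\end{aligned}
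\end{equation}
where $d_f=\|y_0\|_{C^1(\Gamma_0)}+\|f\|_{L^2(0,T;L^p(\Gamma_0))}$ and $p=20(n+1)$.
\end{theorem}
\begin{proof}
We may assume that $\gamma<1/4$ and, by density, that $f\in C_c^\infty(\Omega_T)$. We extend $f$ by zero. We extend the motions to $t\in\R$ by Seeley's operator \cite{Seeley} and compose them with a smooth function $\R\to[-\tau_0,T+\tau_0]$ of time, which is the identity on $[0,T]$ and constant for large $|t|$. This extension is linear, preserves smoothness and is bounded in $C^{1,\gamma}$. For small $\tau_0$, depending only on $\Gamma_0,T,\gamma,K$, the metric stays above $(2K)^{-1}(g_{ij}(\cdot,0))$. In the charts we can thus write $(\rho,a)=F(\nabla\Psi)$ with a smooth, compactly supported $F$ which does not depend on $\Psi$.

\emph{Step 1: an a priori estimate.}
For small $\delta>0$ let $(\zeta_\iota)$ be a smooth partition of unity on $\Gamma_0\times\R$. We take it to consist of the products of finitely many functions of $x$ with the translates of one function of $t$, and we let $\zeta_\iota$ be supported in a coordinate ball $B_\iota$ of radius $\delta$ with centre $(x_\iota,t_\iota)$. In the chart of $B_\iota$ we use the dilation $w^\Lambda(x,t)=w(x/\Lambda,t/\Lambda)$. Put
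\[
\mathcal L[\rho,a]v=(\Lambda+\partial_t)(\rho v)-\dv(a\nabla v),
\]
so that $\Lambda^{-1}(\mathcal L[\rho,a]v)^\Lambda=\mathcal P[\rho^\Lambda,a^\Lambda]v^\Lambda$, and
\[
N(v)=\sup_\iota\|(\zeta_\iota v)^\Lambda\|_X,\qquad N'(\cF)=\sup_\iota\Lambda^{-1}\|(\zeta_\iota\cF)^\Lambda\|_Y .
\]
We claim that $\delta$ and $\Lambda$ can be chosen, independently of $\Psi\in\cA(\gamma,K)$, so that
\begin{equation}\label{eq:apriori}
N(v)\le cN'(\mathcal L[\rho,a]v)
\end{equation}
for all bounded Lipschitz functions $v$ on $\Gamma_0\times\R$. For such functions $N(v)$ is finite.

Subtract from $\Psi$ its first order Taylor polynomial at $(x_\iota,t_\iota)$, and multiply the difference by a cutoff function at scale $\delta$ which equals one on $B_\iota$. The result $\phi$ satisfies $\|D\phi\|_\infty\le c\delta^\gamma$ and $[D\phi]_\gamma\le c$. On $B_\iota$ we have $\nabla\Psi=P_0+\nabla\phi$, where $P_0=\nabla\Psi(x_\iota,t_\iota)$. Lemma \ref{lem:prod}(i), applied to $\Lambda\phi^\Lambda$, and Lemma \ref{lem:prod}(ii) yield
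\begin{equation}\label{eq:freeze}
\|F(P_0+(\nabla\phi)^\Lambda)-F(P_0)\|_\cM\le c(\delta^\gamma+\Lambda^{-\gamma}),
\end{equation}
with $c$ independent of $\delta$ and $\Lambda$. If $\delta$ is small and $\Lambda$ is large, Lemma \ref{lem:const} therefore gives
\begin{equation}\label{eq:local}
\|(\zeta_\iota v)^\Lambda\|_X\le c\Lambda^{-1}\big\|\big(\mathcal L[\rho,a](\zeta_\iota v)\big)^\Lambda\big\|_Y .
\end{equation}
We fix such a $\delta$. After dilation and division by $\Lambda$, the commutator $\mathcal L[\rho,a](\zeta_\iota v)-\zeta_\iota\mathcal L[\rho,a]v$ becomes
\begin{equation}\label{eq:comm}
\Lambda^{-1}(\rho\,\partial_t\zeta_\iota)^\Lambda v^\Lambda-(a\nabla\zeta_\iota)^\Lambda\cdot\nabla v^\Lambda-\dv\big((a\nabla\zeta_\iota)^\Lambda v^\Lambda\big).
\end{equation}
Here $v$ may be replaced by the sum of boundedly many functions $\zeta_{\iota'}v$. The dilated changes of charts do not involve time, and their derivatives are bounded uniformly in $\Lambda$. By the invariance of Besov spaces under diffeomorphisms and smooth multipliers \cite[Chapter 4]{Triebel}, they change the norm of $X$ at most by a constant factor. Moreover $(a\nabla\zeta_\iota)^\Lambda$ is bounded in $\cM$ by (\ref{eq:freeze}). We apply Lemma \ref{lem:prod}(iii) to the middle term of (\ref{eq:comm}) and the inclusions $L^p\subset\cQ\subset\cB^{-1/2}$ to the other two. This bounds the norm of (\ref{eq:comm}) in $Y$ by $c(\delta)\Lambda^{-1/2}N(v)$. For large $\Lambda$ this term can be absorbed in (\ref{eq:local}), and (\ref{eq:apriori}) follows.

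\emph{Step 2: the right-hand side.}
From now on $\delta$ and $\Lambda$ are fixed, so the dilation is an isomorphism of all our spaces. For a pair of coefficients $(\rho',a')$ let $|(\rho',a')|_\cM$ be the supremum over $\iota$ of the infimum of the $\cM$ norms of extensions from $B_\iota$. By Lemma \ref{lem:prod}(i) and (ii),
\begin{equation}\label{eq:coef}
|(\rho,a)|_\cM\le c,\qquad |(\rho-\tilde\rho,a-\tilde a)|_\cM\le c\|\Psi-\tilde\Psi\|_{1,\gamma}.
\end{equation}
From (\ref{eq:upper}) and the estimate of (\ref{eq:comm}) we get
\begin{equation}\label{eq:bounded}
N'(\mathcal L[\rho',a']v)\le c|(\rho',a')|_\cM N(v).
\end{equation}
Let $y$ solve (\ref{eq:state}) for all $t\ge0$. The function $v=\mathbf 1_{\{t>0\}}e^{-\Lambda t}(y-y_0)$ is bounded and Lipschitz continuous, and
\[
\mathcal L[\rho,a]v=\cF[\rho,a]:=\mathbf 1_{\{t>0\}}e^{-\Lambda t}\big(\rho f-y_0\partial_t\rho+\dv(a\nabla y_0)\big).
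\]
This expression is linear in the coefficients. We show for smooth $(\rho',a')$ that
\begin{equation}\label{eq:data}
N'(\cF[\rho',a'])\le c\,d_f\,|(\rho',a')|_\cM .
\end{equation}
For the first term we use $L^2(\R;L^p(\R^n))\subset\cB^{-1/2}$, which follows from Young's convolution inequality. The third term, multiplied by $\zeta_\iota$, is the sum of a bounded function and the divergence of a bounded field, both supported in $B_\iota$. For the second term write $\rho'=h_0+\dv H$ on $B_\iota$. Then
\[
\mathbf 1_{\{t>0\}}\partial_t\rho'=\partial_t r_++\dv\big(\mathbf 1_{\{t>0\}}\partial_tH\big),\qquad r_+=\mathbf 1_{\{t>0\}}\big(h_0-h_0(\cdot,0)\big)\in\cC^{2\gamma},
\]
and $\partial_tH$ is bounded. We multiply by $\zeta_\iota e^{-\Lambda t}y_0$ and use the product rule. Since functions in $\cC^{2\gamma}$ with support in $B_\iota$ belong to $\cB^{1/4}$, we obtain a decomposition as in the definition of $Y$. This proves (\ref{eq:data}).

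\emph{Step 3: conclusion.}
By (\ref{eq:apriori}), (\ref{eq:coef}) and (\ref{eq:data}) we have $N(v)\le c\,d_f$, and likewise $N(\tilde v)\le c\,d_f$ for the function $\tilde v$ belonging to $\tilde\Psi$. The difference satisfies
\[
\mathcal L[\rho,a](v-\tilde v)=\cF[\rho-\tilde\rho,a-\tilde a]-\mathcal L[\rho-\tilde\rho,a-\tilde a]\tilde v .
\]
Using (\ref{eq:bounded}) in addition, we find $N(v-\tilde v)\le c\,d_f\|\Psi-\tilde\Psi\|_{1,\gamma}$. The embedding $\cB^{1/4}\subset\cC^{1/5}$ gives (\ref{eq:stable}).
\end{proof}

\begin{remark}
\rm Let $\Psi\in C^{1,\gamma}$, $\gamma>1/8$, be a family of embeddings with $\Psi(\cdot,0)=\mathrm{id}$ which is not smooth. It is a limit of smooth motions in $C^{1,\gamma'}$ for $1/8<\gamma'<\gamma$. By Theorem \ref{thm:stable} their states converge uniformly, and the limit does not depend on the approximating sequence. This defines $G_\Psi(f)$, although neither $\nabla_\Gamma\cdot v$ nor the curvature need exist as a function.
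\end{remark}

\section{Perturbation of the state equation at the threshold}\label{sec:at}
For the motions constructed below $\partial_t\rho$ is very large, so the usual maximum principle gives no uniform bound. The next lemma replaces it. It needs only a positive function which solves the equation up to a bounded flux and a bounded source.

\begin{lemma}\label{lem:moser}
Let $\Psi$ be a motion and let $b$ and $w$ be smooth. Suppose that $\rho$, $w$ and the eigenvalues of $a$ lie in $[K^{-1},K]$, and that $L^b_\Psi w=\dv F+F_0$ with $|F|,|F_0|\le K$. If $e$ is smooth, $e(\cdot,0)=0$ and $L^b_\Psi e=\dv E+E_0$, then
\[
\|e\|_\infty\le c(\Gamma_0,T,K)\big(\|E\|_\infty+\|E_0\|_\infty\big).
\]
\end{lemma}
\begin{proof}
We may assume that $|E|,|E_0|\le1$. Put $z=e/w$. For smooth $\Phi:\R\to\R$ the chain rule gives the relative entropy identity, cf.\ \cite{MMP},
\[
L^b_\Psi(w\Phi(z))=\Phi'L^b_\Psi e+(\Phi-z\Phi')L^b_\Psi w-w\Phi''\,a\nabla z\cdot\nabla z .
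\]
Integration over $\Gamma_0$ yields
\[
\frac{d}{dt}\int\rho w\Phi+\int w\Phi''a\nabla z\cdot\nabla z
=\int\Big(\Phi''\nabla z\cdot(zF-E)+\Phi'E_0+(\Phi-z\Phi')F_0\Big).
\]
We choose $\Phi=W^s$ with $W=(1+z^2)^{1/2}$ and $s\ge2$. Then $0\le\Phi''\le s^2W^{s-2}$ and $|\nabla W^{s/2}|^2\le\Phi''|\nabla z|^2$. Young's inequality leads to
\[
\frac{d}{dt}\int\rho wW^s+\frac1c\int|\nabla W^{s/2}|^2\le cs^2\int W^s .
\]
For $s=2$ Gronwall's lemma gives $\|W\|_{L^2(\Omega_T)}\le c$. Since $W(\cdot,0)=1\le W$, we also have
\[
\sup_t\int_{\Gamma_0}W^s+\int_{\Omega_T}|\nabla W^{s/2}|^2\le cs^2\int_{\Omega_T}W^s .
\]
The embedding $L^\infty(0,T;L^2)\cap L^2(0,T;H^1)\subset L^{2\vartheta}(\Omega_T)$, $\vartheta=1+2/n$, turns this into $\|W\|_{L^{\vartheta s}}\le(cs^2)^{1/s}\|W\|_{L^s}$. Moser's iteration over $s=2\vartheta^j$ gives $\|W\|_\infty\le c$.
\end{proof}

We now show that one modulated wrinkle can take over an elementary part of a drift. Let $O\subset\Gamma_0$ be open, $\varphi\in C^\infty(O)$ with $\nabla\varphi\ne0$, $\zeta\in C_c^\infty(O\times(0,T))$ and $\sigma\in\{-1,1\}$. Given a motion $\Psi$ with unit normal $\nu$, we put
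\[
\ell=g^{ij}\partial_i\varphi\,\partial_j\varphi,\qquad A=\zeta\Big(\frac{32(1+4\ell^2)}{\ell^3}\Big)^{1/4},\qquad b_1=\sigma\zeta^4\nabla\varphi,
\]
and
\begin{equation}\label{eq:wrinkle}
\Psi_\eps=\Psi+\eps^9A\cos\xi\,\sin\theta\;\nu,\qquad \xi=\frac{\varphi}{\eps^4}-\frac{\sigma t}{\eps^8},\qquad\theta=\frac{\varphi}{\eps^8}.
\end{equation}

\begin{lemma}\label{lem:step}
Let $b$ and $f$ be smooth. For small $\eps>0$ the map $\Psi_\eps$ is a motion, and
\begin{gather}
\|\Psi_\eps-\Psi\|_{C^1}\le c\eps,\qquad\limsup_{\eps\to0}\,[D(\Psi_\eps-\Psi)]_{1/8}\le c_0\|A\|_\infty,\label{eq:size}\\
\|G^b_{\Psi_\eps}(f)-G^{b+b_1}_\Psi(f)\|_\infty\le c\eps^2 .\label{eq:step}
\end{gather}
Here $c$ is independent of $\eps$, and $c_0$ depends only on $\Gamma_0$ and $\sup_{\spt\zeta}|\nabla\varphi|$.
\end{lemma}
\begin{proof}
The first derivatives of $\Psi_\eps-\Psi$ are bounded by $\eps(c_0\|A\|_\infty+c\eps^4)$ and the second derivatives by $\eps^{-7}(c_0\|A\|_\infty+c\eps^4)$. Interpolation gives (\ref{eq:size}). A $C^1$ small perturbation of an embedding is an embedding, so $\Psi_\eps$ is a motion. It remains to prove (\ref{eq:step}).

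\emph{Step 1: oscillating terms.}
By a \emph{profile} we mean a scalar or tensor valued smooth function of $(x,t,\xi,\theta,\eps)$, $0\le\eps\le\eps_0$, which is $2\pi$-periodic in $\xi$ and $\theta$ and vanishes for $(x,t)\notin\spt\zeta$. The letter $P$ stands for varying profiles. They are evaluated at the phases (\ref{eq:wrinkle}), so that the derivatives act on them as
\[
\nabla_x+\nabla\varphi\,(\eps^{-4}\partial_\xi+\eps^{-8}\partial_\theta)\qquad\text{and}\qquad\partial_t-\sigma\eps^{-8}\partial_\xi .
\]
We write $\overline P$ for the mean in $\theta$ and $\langle P\rangle$ for the mean in both phases. By $\cN(\eps^k)$ we denote any function $\dv E+E_0$ with $|E|+|E_0|\le c\eps^k$. For scalar profiles,
\begin{equation}\label{eq:osc}
\overline P=0\ \Longrightarrow\ P=\cN(\eps^8),\qquad\qquad\langle P\rangle=0\ \Longrightarrow\ P=\cN(\eps^4).
\end{equation}
To see this let $Z=\nabla\varphi/|\nabla\varphi|^2$. If $\overline P=0$, then $P=\partial_\theta Q$ with a profile $Q$ satisfying $\overline Q=0$, and
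\[
P=\eps^8\dv(QZ)-\eps^4\big(\partial_\xi Q+\eps^4\dv_x(QZ)\big).
\]
The bracket is again a profile with zero mean in $\theta$, and one repetition proves the first claim. For the second claim it remains to treat $\overline P$. We have $\overline P=\partial_\xi Q$ with $Q$ independent of $\theta$, and so $\overline P=\eps^4\dv(QZ)-\eps^4\dv_x(QZ)$.

\emph{Step 2: the coefficients.}
As $\nu$ is orthogonal to $\partial_i\Psi$ and $\partial_i\nu$, the metric of $\Psi_\eps$ is
\[
g_{ij}+\eps^2A^2\cos^2\!\xi\,\cos^2\!\theta\;\partial_i\varphi\,\partial_j\varphi+\eps^6P .
\]
Put $r=(1+\eps^2\ell A^2\cos^2\!\xi\cos^2\!\theta)^{1/2}$. The formulas for the determinant and the inverse of a rank one perturbation give
\begin{equation}\label{eq:coefeps}
\rho_\eps=\rho r+\eps^6P,\qquad a_\eps=a+\eps^2P,\qquad a_\eps\nabla\varphi=r^{-1}a\nabla\varphi+\eps^6P .
\end{equation}
Moreover
\[
\bar r=1+\eps^2\mu(1+\cos2\xi)+\eps^4P,\qquad\mu=\ell A^2/8 .
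\]

\emph{Step 3: a corrector.}
Let $w_0(x,t,\xi,\eps)$ be the periodic solution of the linear equation
\begin{equation}\label{eq:cell}
\ell\eta+\sigma\bar rw_0=\sigma,\qquad\text{where }\eta=\partial_\xi w_0/\bar r .
\end{equation}
Since $\sigma\bar r^2/\ell$ has a sign, this solution exists, is unique and depends smoothly on $(x,t,\eps^2)$. It equals one where $A=0$. Comparing the terms of order $\eps^2$ we find
\[
w_0=1+\eps^2\chi+\eps^4P,\qquad\chi=-\mu-\frac{\mu}{1+4\ell^2}\big(\cos2\xi+2\sigma\ell\sin2\xi\big).
\]
Hence $\eta=\eps^2P$. Because $\langle\partial_\xi w_0\rangle=0$, the mean of $\eta$ is
\begin{equation}\label{eq:mean}
\begin{aligned}
\langle\eta\rangle&=\big\langle(\bar r^{-1}-1)\partial_\xi w_0\big\rangle
=-\eps^4\mu\langle\cos2\xi\;\partial_\xi\chi\rangle+\eps^6P\\
&=\eps^4\frac{2\sigma\ell\mu^2}{1+4\ell^2}+\eps^6P=\eps^4\sigma\zeta^4+\eps^6P .
\end{aligned}
\end{equation}
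Define $w_1$ by $\partial_\theta w_1=(r-\bar r)\eta$ and $\overline{w_1}=0$, so that $w_1=\eps^4P$. Let $w=w_0+\eps^4w_1$, extended by one outside $O$. Then $w=1+\eps^2P$ and
\[
\nabla w=\eps^{-4}(\partial_\xi w_0+\partial_\theta w_1)\nabla\varphi+\eps^2P=\eps^{-4}r\eta\nabla\varphi+\eps^2P .
\]
With (\ref{eq:coefeps}) and (\ref{eq:mean}) we obtain
\begin{equation}\label{eq:flux}
a_\eps\nabla w=ab_1+\eps^{-4}(\eta-\langle\eta\rangle)\,a\nabla\varphi+\eps^2P,\qquad\rho_\eps w=\rho rw_0+\eps^6P .
\end{equation}

\emph{Step 4: the residual.}
Let $z$ be a smooth function on $\overline{\Omega_T}$ which does not depend on $\eps$. By (\ref{eq:flux}),
\[
a_\eps\big(\nabla(wz)+wzb\big)=a\big(\nabla z+z(b+b_1)\big)+\eps^{-4}z(\eta-\langle\eta\rangle)a\nabla\varphi+\eps^2P .
\]
Since $a\nabla\varphi\cdot\nabla\varphi=\rho\ell$, the divergence of the middle term is $\eps^{-8}\rho z\ell\,\partial_\xi\eta+\eps^{-2}P$ with $\langle P\rangle=0$. By (\ref{eq:osc}) the last summand is $\cN(\eps^2)$. Next,
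\begin{align*}
\partial_t(\rho_\eps wz)={}&\partial_t(\rho z)+\eps^2P-\sigma\eps^{-8}\rho z\,\partial_\xi(\bar rw_0)\\
&-\sigma\eps^{-8}\rho z\,\partial_\xi\big((r-\bar r)w_0\big)+\eps^{-2}\partial_\xi P .
\end{align*}
The first term in the second line is $\eps^{-6}P$ with $\overline P=0$, and the second is $\eps^{-2}P$ with $\langle P\rangle=0$. Both are $\cN(\eps^2)$. The remaining large terms add up to $-\eps^{-8}\rho z\,\partial_\xi(\sigma\bar rw_0+\ell\eta)$, which vanishes by (\ref{eq:cell}). Thus
\begin{equation}\label{eq:resid}
L^b_{\Psi_\eps}(wz)=L^{b+b_1}_\Psi z+\cN(\eps^2).
\end{equation}
The choice $z=1$ shows that $\Psi_\eps$, $b$ and $w$ satisfy the assumptions of Lemma \ref{lem:moser} with $K$ independent of $\eps$. Now take $z=G^{b+b_1}_\Psi(f)$ and $e=G^b_{\Psi_\eps}(f)-wz$. Then $e(\cdot,0)=0$, because $w=1$ near $t=0$, and
\[
L^b_{\Psi_\eps}e=(\rho_\eps-\rho)f+\cN(\eps^2)=\cN(\eps^2).
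\]
Lemma \ref{lem:moser} gives $\|e\|_\infty\le c\eps^2$. Since $|w-1|\le c\eps^2$, this proves (\ref{eq:step}).
\end{proof}

One wrinkle is bounded in $C^{1,1/8}$ and small for every lower exponent. To reach the exponent $1/8$ itself we use many weak wrinkles on widely separated scales. Their drifts add up, while their H\"older seminorms do not.

\begin{theorem}\label{thm:flex}
Let $\Psi$ be a motion, $f\in C^\infty(\overline{\Omega_T})$, and let $\cT\subset[0,T]$ be a finite set containing $0$ and $T$. Suppose that one of the following holds:

{\rm(a)} $z=G^b_\Psi(f)$ for a smooth tangential field $b$;

{\rm(b)} $z\in C^0(\overline{\Omega_T})$, $z\ge0$, $z(\cdot,0)=y_0$ and $\int_{\Gamma_0}(\rho z)(\cdot,t)=M_f(t)>0$ for all $t$.

\noindent Then for every $\delta>0$ there is a motion $\tilde\Psi$, equal to $\Psi$ for all $t$ in a neighbourhood of $\cT$, with
\[
\|\tilde\Psi-\Psi\|_{1,1/8}+\|G_{\tilde\Psi}(f)-z\|_\infty<\delta .
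\]
\end{theorem}
\begin{proof}
We first reduce (b) to (a). Approximate $z$ uniformly by a smooth positive function $z'$ with $z'(\cdot,0)=y_0$, and multiply $z'$ by $M_f(t)/\int_{\Gamma_0}(\rho z')(\cdot,t)$. This shows that we may assume $z$ to be smooth and positive. By the mass condition, $\rho f-L_\Psi z$ has integral zero at every time. As $\Gamma_0$ is connected, there is a smooth $\phi$ with $-\dv(a\nabla\phi)=\rho f-L_\Psi z$. Then $z=G^b_\Psi(f)$ for $b=\nabla\phi/z$.

Now assume (a). If $0\le\beta(t)\le1$ is smooth, then $e=G^{\beta b}_\Psi(f)-z$ solves
\[
L^{\beta b}_\Psi e=-(1-\beta)\dv(zab),\qquad e(\cdot,0)=0 .
\]
The coefficients of $L^{\beta b}_\Psi$ are bounded independently of $\beta$, so the maximum principle gives $\|e\|_\infty\le c\int_0^T(1-\beta)$. We may therefore assume that $b$ vanishes near $\cT$.

Choose smooth functions $\psi_k(x,t)$, each supported in a chart and vanishing for $t$ near $\cT$, with $\sum_k\psi_k^4=1$ on $\spt b$. In a chart write $b=\sum_ib^{(i)}\nabla x^i$ and $b^{(i)}=(b^{(i)}+C)-C$, where the constant $C>0$ is so large that $b^{(i)}+C>0$ on $\spt\psi_k$. This yields a finite decomposition
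\[
b=\sum_{l=1}^{N}\sigma_l\zeta_l^4\nabla\varphi_l
\]
into fields of the kind treated in Lemma \ref{lem:step}, with all $\zeta_l$ vanishing near $\cT$. We may replace each term by $M$ copies with $M^{-1/4}\zeta_l$ in place of $\zeta_l$. Fix a $C^1$ neighbourhood $\mathcal U$ of $\Psi$ in which the metrics are uniformly equivalent. For large $M$ the amplitudes then satisfy $c_0\|A\|_\infty\le\delta/4$ for every term and every motion in $\mathcal U$. We again denote the number of terms by $N$.

Put $\Psi_0=\Psi$ and $b^{[k]}=\sum_{l>k}\sigma_l\zeta_l^4\nabla\varphi_l$. We obtain $\Psi_k$ from $\Psi_{k-1}$ by Lemma \ref{lem:step}, applied with the $k$-th term as $b_1$, with $b^{[k]}$ as $b$, and with a parameter $\eps=\eps_k$ which is chosen after $\Psi_{k-1}$.

Let $\Phi=\Psi_{k-1}-\Psi$ and $H=\Psi_k-\Psi_{k-1}$. For two points at distance at most $\eps^4$, the $1/8$-H\"older quotient of the smooth function $D\Phi$ is $O(\eps^{7/2})$. For two points at larger distance, the quotient of $DH$ is $O(\eps^{1/2})$. Together with (\ref{eq:size}) this shows that
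\[
[D(\Psi_k-\Psi)]_{1/8}\le\max\big\{[D(\Psi_{k-1}-\Psi)]_{1/8},\ \delta/4\big\}+o(1)\qquad\text{as }\eps_k\to0 .
\]
We take $\eps_k$ so small that $\Psi_k\in\mathcal U$ and that the term $o(1)$, the norm $\|H\|_\infty+\|DH\|_\infty$ and the error
\[
\big\|G^{b^{[k]}}_{\Psi_k}(f)-G^{b^{[k-1]}}_{\Psi_{k-1}}(f)\big\|_\infty
\]
are each less than $\delta/(4N)$. Since $b^{[0]}=b$ and $b^{[N]}=0$, the motion $\tilde\Psi=\Psi_N$ has the required properties.
\end{proof}

For $f=0$ condition (b) is also necessary for $z$ to be such a limit, by the maximum principle and (\ref{eq:mass}). The theorem further implies that the state constraint is not robust for a source which removes mass somewhere.

\begin{corollary}\label{cor:robust}
Let $\Psi$ be a motion and let $f$ be smooth, with $M_f>0$ on $[0,T]$ and $\min f<0$. Then there is $c_1>0$ such that every $C^{1,1/8}$ neighbourhood of $\Psi$ contains a motion $\tilde\Psi$ with $\min G_{\tilde\Psi}(f)\le-c_1$.
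\end{corollary}
\begin{proof}
Let $f(x_0,t_0)<0$ with $0<t_0<T$. Choose a smooth $z_0\ge0$ which vanishes near $x_0$ and has mass $M_f(t_0)$ at time $t_0$. The solution of $L_\Psi y=\rho f$ with $y(\cdot,t_0)=z_0$ satisfies $y(x_0,t_0)=0$ and $\partial_ty(x_0,t_0)<0$, so it takes a value $-2c_1<0$.

On $[0,t_0]$ we join $y_0$ to $z_0$ linearly and normalize the mass. Theorem \ref{thm:flex} on this interval gives motions whose states at time $t_0$ are arbitrarily close to $z_0$. We continue them by $\Psi$ and use the continuous dependence on initial values on $[t_0,T]$.
\end{proof}

\section{Perturbation of the optimization problem}\label{sec:ocp}

\begin{theorem}\label{thm:ocp}
Let $\Psi$ be a motion and let the data be as in Sections \ref{sec:state} and \ref{sec:opt}.

{\rm(i)} If $1/8<\gamma<1$, there are $c,\delta_0>0$ such that every motion $\tilde\Psi$ with $\|\tilde\Psi-\Psi\|_{1,\gamma}\le\delta_0$ satisfies
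\[
|V(\tilde\Psi)-V(\Psi)|+\|u_{\tilde\Psi}-u_\Psi\|_U^2+\|y_{\tilde\Psi}-y_\Psi\|_\infty^2\le c\|\tilde\Psi-\Psi\|_{1,\gamma}.
\]

{\rm(ii)} If $0<\gamma\le1/8$, then
\begin{equation}\label{eq:env}
\lim_{\delta\to0}\ \inf\big\{V(\tilde\Psi):\ \|\tilde\Psi-\Psi\|_{1,\gamma}<\delta\big\}=V_*(\Psi).
\end{equation}
This remains true if $\tilde\Psi$ is required to equal $\Psi$ near a given finite set of times. If $\Psi_k\to\Psi$ in $C^1$ and $V(\Psi_k)\to V_*(\Psi)$, then $(y_{\Psi_k},u_{\Psi_k})\to(z_*,u_*)$ in $L^2(\Omega_T)\times U$.
\end{theorem}
\begin{proof}
(i) Put $d=\|\tilde\Psi-\Psi\|_{1,\gamma}$. For small $d$, Theorem \ref{thm:stable} gives
\begin{equation}\label{eq:opdiff}
\|G_{\tilde\Psi}(Bu)-G_\Psi(Bu)\|_\infty\le cd(1+\|u\|_U)\qquad\text{for all }u\in U,
\end{equation}
and we have $\|\tilde\rho-\rho\|_\infty\le cd$. In particular $G_\Psi(0)$ and $G_{\tilde\Psi}(0)$ have a common lower bound $c_2>0$. Comparison with $u=0$ shows that both optimal controls are bounded. For $0\le s\le1$,
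\[
G_{\tilde\Psi}\big((1-s)Bu_\Psi\big)=(1-s)G_{\tilde\Psi}(Bu_\Psi)+sG_{\tilde\Psi}(0)\ge-cd+sc_2 .
\]
So for $s=cd/c_2$ the control $(1-s)u_\Psi$ is feasible for $\tilde\Psi$, whence $V(\tilde\Psi)\le V(\Psi)+cd$. In the same way $\hat u=(1-s)u_{\tilde\Psi}$ is feasible for $\Psi$, and uniform convexity yields
\[
V(\Psi)+\frac\alpha2\|\hat u-u_\Psi\|_U^2\le J_\Psi(G_\Psi(B\hat u),\hat u)\le V(\tilde\Psi)+cd .
\]
These two inequalities prove the bounds for the value and the control. The bound for the state follows from (\ref{eq:opdiff}) and the Lipschitz continuity of the affine map $u\mapsto G_\Psi(Bu)$ from $U$ to $C^0(\overline{\Omega_T})$.

(ii) Let $\Psi_k\to\Psi$ in $C^1$ with $V(\Psi_k)$ bounded. Then $\rho_k\to\rho$ uniformly, and the optimal pairs are bounded in $L^2(\Omega_T)\times U$. The sign condition and the mass balance (\ref{eq:mass}) pass to weak limits, so every weak limit point is feasible for (\ref{eq:rel}). Weak lower semicontinuity gives $\liminf V(\Psi_k)\ge V_*(\Psi)$. If $V(\Psi_k)\to V_*(\Psi)$, the only weak limit point is $(z_*,u_*)$, and the convergence of the values of the quadratic functional makes the convergence strong.

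For the opposite inequality we approximate $(z_*,u_*)$ by smooth pairs. A convex combination with $(G_\Psi(0),0)$ gives a pair $(z,u)$ arbitrarily close to $(z_*,u_*)$ which is feasible for (\ref{eq:rel}) and has $\inf z>0$. Choose smooth $u_k\to u$ in $U$, and smooth $z_k\to z$ in $L^2(\Omega_T)$ with $z_k(\cdot,0)=y_0$ and a common positive lower bound. The factors
\[
s_k(t)=M_{Bu_k}(t)\Big/\int_{\Gamma_0}(\rho z_k)(\cdot,t)
\]
are smooth, uniformly bounded and, for large $k$, positive. They equal one at $t=0$ and tend to one in measure. Hence $s_kz_k\to z$ in $L^2(\Omega_T)$, and $s_kz_k$ is strictly positive and satisfies condition (b) of Theorem \ref{thm:flex} with $f=Bu_k$.

For fixed $k$, that theorem provides motions $\tilde\Psi$ which equal $\Psi$ near the given times, converge to $\Psi$ in $C^{1,1/8}$, and whose states $G_{\tilde\Psi}(Bu_k)$ converge uniformly to $s_kz_k$. Eventually $u_k$ is feasible for them, so $\limsup V(\tilde\Psi)\le J_\Psi(s_kz_k,u_k)$. The right-hand side can be made arbitrarily close to $V_*(\Psi)$, and (\ref{eq:env}) follows.
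\end{proof}

The discrete problem in \cite{HK} uses the motion and its derivatives only at the points of a time grid $0=t_0<\dots<t_N=T$. The same threshold decides whether such data determine the solution. Let $\tau$ be the largest time step.

\begin{corollary}
{\rm(i)} Let $1/8<\gamma'<\gamma<1$ and $f\in L^2(0,T;L^\infty(\Gamma_0))$. If $\Psi,\tilde\Psi\in\cA(\gamma,K)$ agree at the grid times, then
\[
\|G_\Psi(f)-G_{\tilde\Psi}(f)\|_\infty\le c(\Gamma_0,T,\gamma,\gamma',K)\,d_f\,\tau^{\gamma-\gamma'} .
\]

{\rm(ii)} Let $V_*(\Psi)<V(\Psi)$, as in Remark \ref{rem:gap}. Consider any grid, and any method for the optimal value of {\rm(\ref{eq:ocp})} which evaluates the motion and its derivatives only at the grid times. Then every $C^{1,1/8}$ neighbourhood of $\Psi$ contains a motion for which the error of the method is at least $(V(\Psi)-V_*(\Psi))/3$.
\end{corollary}
\begin{proof}
(i) The difference $\Phi=\Psi-\tilde\Psi$ and its spatial gradient vanish at the grid times. For fixed $x$, each component of $\partial_t\Phi$ has a zero in every time step. Hence $\|\Phi\|_{C^1}\le c\tau^\gamma$, and interpolation gives $\|\Phi\|_{1,\gamma'}\le c\tau^{\gamma-\gamma'}$. Now apply Theorem \ref{thm:stable} with the exponent $\gamma'$.

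(ii) By Theorem \ref{thm:ocp}(ii) the neighbourhood contains a motion $\tilde\Psi$ which equals $\Psi$ near the grid times and satisfies $V(\Psi)-V(\tilde\Psi)\ge\frac23(V(\Psi)-V_*(\Psi))$. The method returns the same number for $\Psi$ and $\tilde\Psi$.
\end{proof}

\end{document}
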